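# Sufficient Decrease and Zeros of Closed 1–Forms on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A closed 1–form is locally a differential, so the steplength analysis of geodesic descent applies to it. Its primitive, however, need not be bounded below. We show that on a closed manifold of large dimension the Bieri–Neumann–Strebel invariant Σ of the fundamental group decides whether a zero can still be found efficiently.

§1 states the problem. §2 extends the sufficient decrease principle to the universal cover. §3–§4 hide a saddle point whose index and coindex are at least two. §5 deduces a lower bound for all methods.

The main theorems concern closed 1–forms $\omega$ in a fixed class $\xi\ne0$ on a closed connected $n$–manifold, which have a zero and satisfy $\|\nabla\omega\|\le a$. If $\xi$ or $-\xi$ lies outside Σ, a point with $\|\omega\|\le\varepsilon$ can be found with $O(\varepsilon^{-4})$ evaluations. If both lie in Σ, $n\ge9$ and $a$ is large enough, every randomized method needs $\Omega(\varepsilon^{1-n/8})$ evaluations. This holds also when topology forces every form in the class to have a zero.

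**Mathematics Subject Classification:** 65K05, 68Q17, 57R70, 58E05, 20F65

**Key words:** zeros, closed 1–forms, sufficient decrease, query complexity, Bieri–Neumann–Strebel invariant.

## 1 Numerical methods for finding zeros of a closed 1–form

Let $(M,g)$ be a closed connected Riemannian manifold of dimension $n$. Udrişte [13] studies the iteration

$$x_{i+1}=\exp_{x_i}(r_it_iX_i)$$

as a means of finding zeros of a 1–form $\omega$. His theorems treat $\omega=df$, and he indicates in [13, §1, §3] that the ideas carry over to general 1–forms.

Call $x$ an *$\varepsilon$–zero* if $\|\omega(x)\|\le\varepsilon$. Suppose $\omega=df$ and $\|\nabla\omega\|\le a$. By the estimate behind [13, Theorem 2.4], a steepest descent step lowers $f$ by at least $\varepsilon^2/(2a)$ until an $\varepsilon$–zero is met. Thus $O(\varepsilon^{-2})$ steps suffice in every dimension. We ask how far a bound with an exponent independent of $n$ extends to closed forms.

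Fix $\xi\in H^1(M;\mathbb R)$ and a representative $\omega_0$. Let $\mathcal F(\xi,a)$ be the set of smooth forms $\omega=\omega_0+du$ which have a zero and satisfy $\|\nabla\omega\|\le a$. A method knows $M,g,\xi,a,\varepsilon$ and must return an $\varepsilon$–zero of an unknown $\omega\in\mathcal F(\xi,a)$. Only its queries are counted, and asymptotic bounds refer to $\varepsilon\to0$. We use two kinds of query at a point $x$:

1) an *evaluation*, which returns $\omega(x)$;

2) a *strong query*, which returns the restriction of $u$ to the ball $B(x,\varepsilon)$.

Let $f_0$ be a primitive of $\omega_0$ on the universal cover $\tilde M$.

**1.1. Definition.** A class $\xi\neq0$ belongs to $\Sigma$ if there is $\ell\ge0$ such that, for every $t$, any two points of $\{f_0\ge t\}$ can be joined by a path in $\{f_0\ge t-\ell\}$.

This is the geometric form of the invariant of Bieri, Neumann and Strebel [4], [6]. It is an open cone which depends only on $\pi_1(M)$. If the periods of $\xi$ form a cyclic group, then $\xi,-\xi\in\Sigma$ exactly when the kernel of $\xi:\pi_1(M)\to\mathbb R$ is finitely generated [4].

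For $\xi\ne0$ we prove the following alternative.

(A) If $\xi\notin\Sigma$ or $-\xi\notin\Sigma$, then $O(\varepsilon^{-4})$ evaluations suffice (Theorem 2.1).

(B) If $\xi,-\xi\in\Sigma$, $n\ge9$ and $a$ is large enough, then $\Omega(\varepsilon^{-\nu/2})$ strong queries are necessary, where $\nu=\lfloor (n-5)/4\rfloor$ (Theorem 5.2).

Here $\nu/2\ge n/8-1$, while searching a net costs $O(\varepsilon^{-n})$. So the exponent in case (B) is of order $n$. The two cases are separated for $n\ge41$. We do not claim that the exponents $4$ and $\nu/2$ are optimal.

Query bounds for exact forms in fixed dimension are given in [14], [8]. For general vector fields the exponent grows with the dimension [7], but the hard fields of [7] are not locally gradients. The closest lower bound for gradients is that of Bernasconi, Castiglioni, Celli and Hollender [3], building on [2]. They show that min–max stationary points on $[0,1]^d\times[0,1]^d$ require $2^{d^{\Omega(1)}}$ queries at accuracy $1/\mathrm{poly}(d)$. There the dimension grows with the instance, whereas here the manifold and the class are fixed. The role of Σ in the *existence* of zeros is classical [4], [9], [11]. We know of no earlier work relating it to the cost of finding them.

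Several ideas are borrowed. The bisection in §2 adapts the mountain pass algorithm of [1]. Nesting one hard search problem inside another comes from [2], [3]. Moving a critical value along a disc is standard in Morse theory [10], and the oscillating term in §4 is in the spirit of convex integration [5].

## 2 Sufficient decrease on the universal cover

A single descending sequence may circle $M$ forever. We therefore follow two nearby points whose descents end in different components of a sublevel set.

**2.1. Theorem.** *Let $\xi\ne0$, and suppose that $\xi\notin\Sigma$ or $-\xi\notin\Sigma$. For every $a>0$ there is a deterministic method which finds an $\varepsilon$–zero of any closed form $\omega\in\xi$ with $\|\nabla\omega\|\le a$, using $O(\varepsilon^{-4})$ evaluations.*

**Proof.** Changing the sign of $\omega$ if necessary, assume $-\xi\notin\Sigma$. The Hessian of $u$ is bounded in terms of $a$ and $\omega_0$, and $du$ vanishes somewhere. Hence $\max u-\min u\le\Delta$, with $\Delta$ independent of $\omega$. On $\tilde M$ put $f=f_0+u$.

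By Definition 1.1 there are $t$ and points $p,p'\in\{f_0\le t\}$ lying in different path components of

$$Y=\{f_0\le t+\Delta+1\}.$$

These data do not depend on $\omega$.

The method stops as soon as an evaluation reveals an $\varepsilon$–zero. Until then, put $\rho=\varepsilon/(4a)$ and

$$x^+=\exp_x\big(-\rho\,\operatorname{grad}f/\|\operatorname{grad}f\|\big).$$

By the Taylor formula, $f\le f(x)$ along this step, and

$$f(x^+)\le f(x)-\varepsilon\rho+\tfrac12a\rho^2=f(x)-\tfrac72a\rho^2. \tag{1}$$

Therefore the sequence $x,x^+,x^{++},\dots$ reaches $\{f_0\le t\}$. The *label* of $x$ is the component of $Y$ containing the first point at which it does so. If $f_0(x)$ is at most a fixed constant, the label costs $O(\varepsilon^{-2})$ evaluations. If $f_0(x)\le t+1$, the whole descent stays in $Y$, so the label is the component of $x$ itself.

Call $(x,y)$ a *split pair* if $d(x,y)\le\rho$ and the labels differ. For small $\varepsilon$, both points of a split pair satisfy $f_0>t$. Otherwise the minimal geodesic between them would lie in $\{f_0\le t+1\}$, and the labels would agree.

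Bisection of a geodesic from $p$ to $p'$ gives a split pair after $O(\log(1/\varepsilon))$ labels.

If $(x,y)$ is split, then $x^+,y^+$ have different labels and $d(x^+,y^+)\le3\rho$. Two bisections of a minimal geodesic between them give a new split pair. On this geodesic,

$$f\le\max\{f(x^+),f(y^+)\}+\tfrac18a(3\rho)^2\le\max\{f(x),f(y)\}-2a\rho^2$$

by (1). This is a sufficient decrease for pairs. Since $f>t+\min u$ on split pairs, it can occur only $O(\varepsilon^{-2})$ times. Each round needs two new labels, so the method stops after $O(\varepsilon^{-4})$ evaluations. ∎

## 3 Periodic families with a hidden decrease

We now build a periodic family of functions whose critical values all increase, except inside a set that is hard to locate.

Fix $\nu\ge1$. Let $N$ be a large integer and $m=N^\nu$. The unknown is an injection

$$\iota:\{1,\dots,m\}\to\{0,\dots,m\},$$

and $i_*$ denotes the value it omits. A *question* asks for $\iota(j)$, or for the possibly empty preimage $\iota^{-1}(i)$. The letters $c,C$ denote positive constants. They, and all objects called fixed, are independent of $N$ and $\iota$.

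Fix a smooth nondecreasing function $H$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$. All deformations below are parametrized so as to be stationary near their ends. They can then be concatenated smoothly.

**3.1. Definition.** A smooth function depending on $N$ and $\iota$ is *tame* if its derivatives of order $j$ are $O(N^j)$, uniformly, for each $j\ge0$. It *conceals* a set $B$ if one can assign to each point, independently of $\iota$, at most $C$ questions such that

1) their answers determine the function on the ball of radius $c/N$ about the point;

2) if the point lies in $B$, one of the questions is $\iota^{-1}(i_*)$.

**3.2. Lemma.** *There is a smooth map $F:\mathbb R^2\to\mathbb R^2$, with derivatives of each order bounded independently of $N$ and $\iota$, such that*

1) *$|F|\le1$, with equality outside the square $\square_*=[i_*,i_*+1]\times[m+1,m+2]$;*

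2) *$F(t)=t/|t|$ for $|t|\ge3m$;*

3) *on a lattice square $[i,i+1]\times[j,j+1]$, $F$ is determined by $\iota^{-1}(i)$ and $\iota(j)$, questions out of range being omitted.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, write $E(s)=e^{-2\pi\sqrt{-1}\,s}$, and put

$$\Phi(t)=\Big(1+H(t_2-m-1)\big(E(H(t_1-i_*))-1\big)\Big)\prod_{j=1}^mE\big(H(t_1-\iota(j))\,H(t_2-j)\big).$$

On $[i,i+1]\times[j,j+1]$, the factor with index $j'$ equals $1$ unless $j'=j$ or $\iota(j')=i$. The first factor equals $1$ unless $i=i_*$. Hence $\Phi$ has bounded derivatives and satisfies 1) and 3).

Outside $[0,m+2]^2$ the map does not depend on $\iota$:

$$\Phi=\begin{cases}1&\text{if } t_1\le0\text{ or }t_2\le0,\\ \prod_{j=1}^mE(H(t_2-j))&\text{if } t_1\ge m+2,\\ \prod_{i=0}^mE(H(t_1-i))&\text{if } t_2\ge m+2.\end{cases}$$

Its winding number there is $-m+(m+1)=1$. So on $2m\le|t|\le3m$ we can write $\Phi=e^{\sqrt{-1}\varphi}\,t/|t|$, where $\varphi$ has bounded derivatives and $|\varphi|\le Cm$. On this annulus replace $\varphi$ by $(1-H(|t|/m-2))\varphi$, and extend by $t/|t|$. ∎

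**3.3. Theorem (Staircase principle).** *Let $Q(z)=|v|^2-|y|^2$, where $z=(y,v)\in\mathbb R^2\times\mathbb R^{2\nu+2}$. There are a set $B_1$ and a tame function $P(\tau,z)$ such that*

1) *$P$ has period $1$ in $\tau$, vanishes for $|z|\ge C$, and $|\partial_\tau P|\le C$;*

2) *$P$ conceals $\mathbb R\times B_1$;*

3) *for $z\notin B_1$,*

$$\partial_\tau P\ge\tfrac12-C\,|\operatorname{grad}_z(Q+P)|. \tag{2}$$

**Proof.** The map $F$ will provide a surface which appears to bypass the saddle of $Q$ at a lower level. We raise the function around this surface, leaving a trench. We then straighten the trench and turn it into a new, lower saddle.

*Step 1: long coordinates.* Use linear coordinates $y,w,x_1,\dots,x_\nu\in\mathbb R^2$, with

$$v=\big(\tfrac18(y-w),x_1,\dots,x_\nu\big).$$

Let $O_0$ be the whole space and $\theta_0=w$. For $1\le j\le\nu$ put

$$S_j=\sin(\pi N\theta_{j-1}),\qquad O_j=\{z\in O_{j-1}:|x_j-S_j|<\tfrac14\},$$

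$$\theta_j=l+(-1)^l\big(H(x_j+\tfrac12)-\tfrac12\big)\quad\text{on }O_j .$$

The formulas for $S_j$ and $\theta_j$ are read componentwise, and $l$ is an integer nearest to $N\theta_{j-1}$.

If a component of $N\theta_{j-1}$ is within $\frac14$ of a half-integer, the same component of $\theta_j$ equals this half-integer. So $\theta_j$ is smooth. Locally it is a function of $x_j$ alone, with bounded derivatives, and hence each $S_j$ is tame.

The same observation gives, by induction on $j$,

$$|\theta_j(z)-\theta_j(z')|\le C|z-z'|\quad\text{for }z,z'\in O_j,\ |z-z'|\le c/N. \tag{3}$$

Indeed, in each component either the two integers $l$ agree, or both values equal the same half-integer. Finally, the components of $\theta_j-N\theta_{j-1}$ lie in $[-1,1]$, whence

$$|\theta_\nu/m-w|\le2/N. \tag{4}$$

Set $B_1=\{z\in O_\nu:\theta_\nu(z)\in\square_*\}$.

*Step 2: the trench.* Fix a smooth radial nonincreasing function $\beta:\mathbb R^2\to[0,1]$, equal to $1$ near $0$ and supported in the disc of radius $\frac18$. Let $R$ be a large constant. For $0\le\sigma\le\nu+1$ define

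$$\alpha_j=H\big(\sigma\,(1-H(|w|/R-1))-j+1\big),\qquad 1\le j\le\nu+1,$$

$$b_\sigma=\prod_{j=1}^\nu\beta(x_j-\alpha_jS_j)\cdot\beta\big(y-w-\alpha_{\nu+1}(RF(\theta_\nu)-w)\big).$$

Terms multiplied by a vanishing $\alpha_j$ are dropped. The product is read from left to right and is zero as soon as one factor vanishes.

Near any $(\sigma,z)$ there is an index $j$ such that $\alpha_i=1$ for $i<j$ and $\alpha_i=0$ for $i>j$. If $z\in O_{j-1}$, all factors are defined nearby. Otherwise one of the first $j-1$ factors vanishes nearby. Thus $b_\sigma$ is smooth and tame, and $|\partial_\sigma b_\sigma|\le C$.

In the same neighbourhood, $\sigma$ and $x_j$ occur only in the $j$th factor, where $x_{\nu+1}$ means $y$. A change of $\sigma$ is therefore compensated by moving $x_j$ at bounded speed. This gives

$$|\partial_\sigma b_\sigma|\le C\,|\operatorname{grad}b_\sigma|. \tag{5}$$

On the support of $b_\sigma$ we have $|y-w|\le3R+1$ and $|x_j|\le2$. Hence $|v|\le R/2$ there, if $R$ is large. Moreover,

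$$|y|\ge R-1\quad\text{if }b_{\nu+1}(z)>0\text{ and }z\notin B_1. \tag{6}$$

For $|w|\le R$ this holds because $y$ is within $\frac18$ of $RF(\theta_\nu)$. For $|w|\ge R$, (4) and Lemma 3.2 put $y$ within $\frac18+O(1/N)$ of the segment from $w$ to $Rw/|w|$.

If $|w|\ge2R$, then $b_\sigma=b_0$. If $|w|\le2R$, then $|y|\le2R+1$ on the support of $b_\sigma$. The function $b_0$ is fixed, depends only on $v$, and is nonincreasing along rays.

Put $A=9R^2$. Fix a smooth $\eta$ with $0\le\eta'\le1$, such that $\eta(t)=t$ on $[0,A]$ and $\eta$ is constant on $[A+1,\infty)$. Define

$$W_\sigma=Q+\eta(|y|^2)-\eta(|v|^2)+(A+2)(1-b_\sigma)-1 .$$

Then

$$W_{\nu+1}\ge Q\quad\text{outside }B_1. \tag{7}$$

Where $b_{\nu+1}=0$, this follows from $0\le\eta\le A+1$. Elsewhere it follows from (6) and $|v|\le R/2$.

Near a point where $\partial_\sigma b_\sigma\ne0$ we have $W_\sigma=(A+2)(1-b_\sigma)-1$. So (5) gives

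$$|\partial_\sigma W_\sigma|\le C\,|\operatorname{grad}W_\sigma|. \tag{8}$$

*Step 3: closing the period.* Let $Z=\operatorname{grad}Q=2(-y,v)$. Since $db_0(Z)\le0$, we have $dW_0(Z)\ge\max\{0,4|z|^2-C\}$. The fixed function

$$W'=W_0+\tfrac12(1+\tanh Q)$$

therefore satisfies $dW'(Z)\ge c|z|^2$. Also $W'(0)=-\frac12$.

Let $L_\tau$, $0\le\tau\le1$, be the concatenation of four deformations:

- the segment from $Q$ to $W_{\nu+1}$;
- the family $W_\sigma$, with $\sigma$ decreasing to $0$;
- the segment from $W_0$ to $W'$;
- the segment from $W'$ to $Q-\frac12$.

Outside $B_1$ we have $\partial_\tau L\ge-C|\operatorname{grad}L|$. In the first part this is (7), and in the second it is (8). In the third, $L$ increases. In the fourth, $|\operatorname{grad}L|\ge c|z|$ and $|\partial_\tau L|\le C|z|$.

Throughout, $|L-Q|\le C$, and $dL(Z)\ge4|z|^2-C$ outside a fixed ball. For a large constant $R_1$ put

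$$P=\big(1-H(|z|/R_1-1)\big)\,\big(L_\tau-Q+\tfrac12\tau\big).$$

The second factor equals $\tau/2$ near $\tau=0$ and $(\tau-1)/2$ near $\tau=1$. So $P$ extends smoothly and periodically, and 1) holds.

For $|z|\le R_1$, (2) follows from the inequality for $L$. For $|z|\ge R_1$ we have $d(Q+P)(Z)\ge4|z|^2-C$. The gradient then has norm at least $1$, and (2) holds after enlarging $C$.

Finally, $\iota$ enters $P$ only through $F(\theta_\nu)$. Hence 2) follows from (3) and Lemma 3.2. ∎

## 4 Hiding a saddle point

The staircase will create a positive slope in one direction $s$ wherever a control function $\mu$ equals $1$. We must switch $\mu$ from $0$ to $1$ at the critical point of the remaining variables, without revealing where the switch happens.

**4.1. Lemma.** *Let $d\ge2\nu$ and $Q'(q)=\sum_{i=1}^d\delta_iq_i^2$, with $\delta_i=\pm1$. There are smooth functions $h$ and $\mu$ on $\mathbb R\times\mathbb R^d$, with $0\le\mu\le1$, and a set $B_2$, such that*

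1) *$h(s,q)=Q'(q)$ unless $0\le s\le1$ and $|q|\le C$;*

2) *$\mu=0$ if $s\le0$ or $|q|\ge C$, and for $s\ge1$, $\mu$ is a fixed function of $q$ equal to $1$ near $0$;*

3) *$|\partial_sh|\le C_0(1+|\operatorname{grad}_qh|)$ for a constant $C_0\ge1$;*

4) *$|\operatorname{grad}_qh|\ge c\,(1+|\operatorname{grad}_q\mu|)$ at every point outside $B_2$ where $0<\mu<1$;*

5) *the pair $(h-Q',\mu)$ is tame and conceals $B_2$.*

**Proof.** We first describe a fixed deformation of pairs $(h,\mu)$. Let

$$\phi_t=\delta_1(q_1^3-3tq_1)+\sum_{i\ge2}\delta_iq_i^2.$$

This function has no critical point for $t<0$. For $t\ge0$ its critical points are $\pm\sqrt t\,e_1$. Starting from $(0,0)$, make the following changes, each by linear interpolation.

- Change $h$ to $\chi\phi_{-1}$, where the cutoff $\chi$ is $1$ on $|q|\le4$ and $0$ on $|q|\ge5$.
- Change $\mu$ to a cutoff which is $1$ on $|q|\le2$ and $0$ on $|q|\ge3$.
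- Change $\phi_{-1}$ to $\phi_1$.
- Change $\mu$ to a cutoff which is $1$ near $\pm e_1$ and is supported within $\frac14$ of these points.
- Change $\chi$ to a cutoff which is $1$ within $\frac13$ of $\pm e_1$ and is supported within $\frac12$ of them.

At all times $\operatorname{grad}h\ne0$ on the closure of $\{0<\mu<1\}$. The result consists of two disjoint pieces. We call the piece at $e_1$ a *particle* and the other its *partner*. Let $(h_+,\mu_+)$ be the particle translated to the origin. On the support of $\mu_+$,

$$dh_+(\operatorname{grad}Q')=12q_1^2+6q_1^3+4\sum_{i\ge2}q_i^2\ge4|q|^2. \tag{9}$$

Below, copies of this model are shrunk by the factor $1/N$ in $q$, their values being unchanged.

Write $q=(q',q'',q''')\in\mathbb R^\nu\times\mathbb R^\nu\times\mathbb R^{d-2\nu}$ and $\mathbf 1=(1,\dots,1)$. Choose distinct points $p_0=0,p_1,\dots,p_m$ in $\frac{20}N\mathbb Z^\nu\cap[0,20]^\nu$. As $s$ runs through $[0,1]$, deform $(Q',0)$ in six stages.

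(i) Cut $Q'$ off so that it vanishes on a fixed ball containing all later activity.

(ii) Simultaneously for $j=1,\dots,m$, create a particle at $(p_j,-\mathbf 1,0)$, together with its partner.

(iii) Translate each particle $j$ along a segment to $(p_j,p_{\iota(j)},0)$. When all have arrived, translate each to $(0,p_{\iota(j)},0)$. The partners stay in place. The supports remain disjoint: they are separated by $q'$ during the first motion and by $q''$ during the second.

(iv) Insert one more particle at $(0,p_{i_*},0)$ by linear interpolation from zero. Let $B_2$ be the set swept out by its support in this stage. Now every point $(0,p_i,0)$ carries a particle, whatever $\iota$ is.

(v) Run (iii) and (ii) backwards for the injection $j\mapsto j$. Only the particle at the origin remains.

(vi) Dilate it through $(h_+,\mu_+)(q/r)$, with $r$ going from $1/N$ to $1$ at bounded speed. Then change $h$ linearly to $Q'$, keeping $\mu=\mu_+$.

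Properties 1), 2) and tameness hold by construction. During translations and the dilation, $|\partial_sh|\le C|\operatorname{grad}_qh|$. At other times $|\partial_sh|\le C$. This proves 3).

Property 4) holds for the fixed model by compactness, and it is preserved by shrinking and translation. In the last interpolation it follows from (9).

Only (iii) and (iv) involve $\iota$. At a point $(s,q)$, ask for $\iota(j)$ if $|q'-p_j|\le1/N$, and for $\iota^{-1}(i)$ if $|q''-p_i|\le1/N$. These at most two questions prove concealment. ∎

**4.2. Theorem.** *Let $n\ge9$ and $\nu=\lfloor(n-5)/4\rfloor$. Let $\mathcal Q$ be a nondegenerate quadratic form on $\mathbb R^n$ of index $k$, with $2\le k\le n-2$. There are a smooth function $f$ and a set $B$ such that*

1) *$f-\mathcal Q$ is tame and is supported in a fixed ball;*

2) *$|\operatorname{grad}f|\ge c$ outside $B$;*

3) *$f$ conceals $B$.*

**Proof.** Changing sign, assume $k\le n/2$. Then $d=n-2\nu-5$ satisfies $d\ge2\nu$ and $d\ge k-2$. Choose $Q'$ on $\mathbb R^d$ of index $k-2$. Take $h,\mu,C_0$ from Lemma 4.1 and $Q,P$ from Theorem 3.3. In suitable affine coordinates,

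$$\mathcal Q=(s-s_0)^2+Q'(q)+Q(z),\qquad s_0=C_0+1.$$

Define

$$f=\mathcal Q+\chi_1(z)\,(h-Q')+\lambda^{-2}\chi_2(s)\,\mu(s,q)\,P(\Lambda\lambda^2s,\lambda z).$$

Here $\Lambda=2(2s_0+C_0+1)$ and $\chi_2(s)=1-H(s-s_1)$. The constants $\lambda,s_1\ge1$ are chosen below. The function $\chi_1$ is a fixed cutoff, equal to $1$ on a ball of radius at least $1$ about $0$ which contains the $z$–support of $P$. It varies so slowly that $|\operatorname{grad}\chi_1|\,|h-Q'|\le1$.

Let $B$ be the set where $(s,q)\in B_2$ or $\lambda z\in B_1$. Then 1) and 3) are inherited from the two constructions.

We prove 2). Where $\chi_1\ne1$, we have $|\operatorname{grad}_zf|\ge2|z|-1\ge1$. Where $s\ge s_1$, we have $\partial_sf\ge2(s-s_0)-C\Lambda\ge1$, once $s_1$ is large.

It remains to consider points outside $B$ with $\chi_1=\chi_2=1$. Note that $d\mu=0$ wherever $\mu$ equals $0$ or $1$.

*Case $0<\mu<1$.* By Lemma 4.1, for large $\lambda$,

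$$|\operatorname{grad}_qf|\ge c\,(1+|\operatorname{grad}_q\mu|)-C\lambda^{-2}|\operatorname{grad}_q\mu|\ge c .$$

*Case $\mu=0$.* Here $\operatorname{grad}_qf=\operatorname{grad}_qh$. If $s\ge1$, then $h=Q'$ and $|q|\ge c$, which suffices. If $s\le1$, then

$$\partial_sf=2(s-s_0)+\partial_sh\le-C_0+C_0|\operatorname{grad}_qf|,$$

so $|\operatorname{grad}f|\ge\frac12$.

*Case $\mu=1$.* Here $s\ge0$ and $\operatorname{grad}_qf=\operatorname{grad}_qh$. Also $\lambda\operatorname{grad}_zf$ equals $\operatorname{grad}_z(Q+P)$ evaluated at $(\Lambda\lambda^2s,\lambda z)$. By (2),

$$\partial_sf=2(s-s_0)+\partial_sh+\Lambda\,\partial_\tau P\ge-2s_0-C_0+\tfrac12\Lambda-C|\operatorname{grad}f|=1-C|\operatorname{grad}f| .$$

Again $|\operatorname{grad}f|\ge c$. ∎

## 5 Influence of the fundamental group on descent algorithms

We need one result from differential topology. It is proved in [11], where such classes are called controlled 0–connected; see also [9].

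**5.1. Theorem (Schütz).** *Let $M$ be closed and connected, with $n\ge5$. If $\xi\ne0$ and $\xi,-\xi\in\Sigma$, then $\xi$ contains a closed form whose zeros are nondegenerate and have no index equal to $0$, $1$, $n-1$ or $n$.*

**5.2. Theorem.** *Let $(M,g)$ be closed and connected, with $n\ge9$, and put $\nu=\lfloor(n-5)/4\rfloor$. Suppose $\xi\ne0$ and $\xi,-\xi\in\Sigma$. Then there are $a_0,c>0$ with the following property for all $a\ge a_0$ and all small $\varepsilon$. Any randomized method which returns an $\varepsilon$–zero of each $\omega\in\mathcal F(\xi,a)$ with probability at least $\frac12$ needs, in the worst case, at least*

$$c\,\varepsilon^{-\nu/2}$$

*strong queries.*

**Proof.** The choice of the known representative $\omega_0$ does not affect the problem, so take it from Theorem 5.1. If it has no zero, create a cancelling pair of zeros of indices $2$ and $3$ [10].

By the Morse lemma and a rescaling, the zeros have disjoint charts $\{|x|<3R_*\}$ in which $\omega_0=\gamma\,d\mathcal Q$. Here $\gamma\ne0$ is a constant and $\mathcal Q$ is as in Theorem 4.2. We take $R_*$ so large that $f=\mathcal Q$ for $|x|\ge R_*$.

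In every chart, using the same $\iota$, replace $\mathcal Q$ by $\varrho(|x|)f$, where

$$\varrho(r)=N^{-2}+(1-N^{-2})\,H(r/R_*-1).$$

This gives a closed form $\omega_\iota=\omega_0+du_\iota$, with $u_\iota$ supported in the charts.

Since $f-\mathcal Q$ is tame and $\varrho=N^{-2}$ on its support, $\|\nabla\omega_\iota\|\le a_0$ for a constant $a_0$. The form has a zero in each chart, because its degree near the boundary is $\pm1$. Thus $\omega_\iota\in\mathcal F(\xi,a)$.

For $r=|x|\ge R_*$, passing from $\mathcal Q$ to $\varrho\mathcal Q$ multiplies the tangential part of the gradient by $\varrho$, and its radial part by $\varrho+r\varrho'/2\ge\varrho$. Together with Theorem 4.2, this gives

$$\|\omega_\iota\|\ge c_1N^{-2}$$

outside the copies of $B$, for a constant $c_1>0$. Let $N$ be the largest integer with $c_1N^{-2}>\varepsilon$. Then every $\varepsilon$–zero lies in a copy of $B$.

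Consider a method making at most $T$ strong queries, and count its output as one more query. Since $\varepsilon=O(N^{-2})$, concealment lets us simulate the method with $l\le C(T+1)$ questions. If it succeeds, one of these questions is $\iota^{-1}(i_*)$.

Choose $\iota$ uniformly at random, and fix the random choices of the method. Until $\iota^{-1}(i_*)$ is asked, each answer reveals one pair $(j,\iota(j))$. Given these pairs, $i_*$ is uniform among the values not yet revealed. For $l\le m/2$, the probability of success is therefore at most $2l/m$.

Success with probability $\frac12$ thus requires $l\ge m/4$. Hence $T\ge cN^\nu\ge c'\varepsilon^{-\nu/2}$. ∎

For $n\ge41$ we have $\nu/2>4$, and Theorems 2.1 and 5.2 combine as follows.

**5.3. Corollary.** *Let $M$ be closed and connected, with $n\ge41$, and let $\xi\ne0$. An $\varepsilon$–zero can be found on $\mathcal F(\xi,a)$ with $O(\varepsilon^{-4})$ evaluations for every $a$ if and only if $\xi\notin\Sigma$ or $-\xi\notin\Sigma$. For an integral class, this means that the kernel of $\xi:\pi_1(M)\to\mathbb Z$ is not finitely generated.*

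In particular, the metric and its curvature have no influence on which case occurs.

**Example.** Let $M$ be a product of $r\ge21$ closed orientable surfaces of genus two. Its Euler characteristic is nonzero, so every 1–form has a zero. Write $\xi=(\xi_1,\dots,\xi_r)$. The invariant Σ of each factor is empty, and by the product formula [4], [12], $\xi\in\Sigma$ exactly when at least two components are nonzero. For large $a$, the cost of an $\varepsilon$–zero is therefore

- $O(\varepsilon^{-2})$ if all components vanish;
- $O(\varepsilon^{-4})$ if exactly one is nonzero;
- $\Omega(\varepsilon^{1-r/4})$ if at least two are nonzero, however small they are.

**Remark.** A strong query reveals all derivatives of $\omega$ at a point. So Theorem 5.2 covers the Riemann–Newton method and descent on the energy $\frac12\|\omega\|^2$, both proposed in [13, §1]. An exact search along a geodesic arc of bounded length, with the steplength rules of [13, §3], can be simulated by $O(1/\varepsilon)$ strong queries. Under the hypotheses of Theorem 5.2, such methods therefore need $\Omega(\varepsilon^{1-\nu/2})$ searches.

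Extra smoothness does not restore an exponent independent of $n$. Replacing $N^{-2}$ by $N^{-p-1}$ in the last proof bounds the first $p$ covariant derivatives of $\omega_\iota$ uniformly, and gives the lower bound $\Omega(\varepsilon^{-\nu/(p+1)})$.

## References

[1] V. Barutello, S. Terracini, *A bisection algorithm for the numerical mountain pass*, NoDEA Nonlinear Differential Equations Appl., 14 (2007), 527–539.

[2] M. Bernasconi, M. Castiglioni, *The complexity of min-max optimization with product constraints*, arXiv:2602.04665, 2026.

[3] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender, *Min-max optimization requires exponentially many queries*, arXiv:2605.13806, 2026.

[4] R. Bieri, W. D. Neumann, R. Strebel, *A geometric invariant of discrete groups*, Invent. Math., 90 (1987), 451–477.

[5] Y. Eliashberg, N. Mishachev, *Introduction to the h-principle*, American Mathematical Society, 2002.

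[6] M. Farber, R. Geoghegan, D. Schütz, *Closed 1-forms in topology and geometric group theory*, Russian Math. Surveys, 65 (2010), 143–172.

[7] M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity, 5 (1989), 379–416.

[8] A. Hollender, M. Zampetakis, *The computational complexity of finding stationary points in non-convex optimization*, COLT 2023; arXiv:2310.09157.

[9] F. Latour, *Existence de 1-formes fermées non singulières dans une classe de cohomologie de de Rham*, Publ. Math. IHÉS, 80 (1994), 135–194.

[10] J. Milnor, *Lectures on the h-cobordism theorem*, Princeton University Press, 1965.

[11] D. Schütz, *Controlled connectivity of closed 1-forms*, Algebr. Geom. Topol., 2 (2002), 171–217.

[12] R. Strebel, *Notes on the Sigma invariants*, arXiv:1204.0214.

[13] C. Udrişte, *Sufficient decrease principle on Riemannian manifolds*, Balkan Journal of Geometry and Its Applications, 1, 2 (1996), 111–123.

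[14] S. A. Vavasis, *Black-box complexity of local minimization*, SIAM J. Optim., 3 (1993), 60–80.
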